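\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Semi-Supervised Learning from a Markov Trajectory:\\
Density-Ratio Weights Replace Mixing by Hitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much unlabeled data can improve a misspecified discriminative model when the
covariates are dependent. For independent covariates, weighting by an estimated density ratio
is known to reduce the asymptotic variance. For covariates from a Markov chain with relaxation
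time $\tau$, misspecification costs the usual estimator a squared error of order $\tau/n$.
We determine what remains of this cost when unlabeled data reveal the law of the covariates.
For every finite reversible chain, it is governed by
$\mu_n=\max_A\pi(A)\Pr(x_1,\ldots,x_n\notin A)$, where $\pi$ is the stationary distribution.
No estimator has worst-case error below $\mu_n$. Conversely, on a trajectory longer by a
logarithmic factor, one set of label-free weights attains $O(\mu_n)$ for every
square-integrable score, while the label noise contributes essentially as it would for
independent data. No smoothness or other structure is imposed on the conditional probability,
and all constants are universal. We also prove that the logarithmic factor is necessary.
\end{abstract}

\section{Introduction}

Unlabeled data carry no direct information on a conditional probability $p(y|x)$. They are
nevertheless useful when the model for $p(y|x)$ is wrong, because the best parameter then
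depends on the distribution of $x$. Sokolovska et al.~\cite{SCY} proved this for a weighted
maximum likelihood estimator on a finite covariate space. Kawakita and Kanamori \cite{KK}
obtained the weights by density-ratio estimation. The true ratio equals one, and yet estimating
it removes part of the variance of $\bar u(x)$, the conditional mean of the score $u(x,y)$.
The efficiency theory for independent samples is now well developed \cite{XWS}. With unlimited
unlabeled data, only the conditional variance $E[V[u|x]]$ remains.

Much more is at stake when the covariates are dependent. If the labels are conditionally
independent, the terms $u-\bar u$ are uncorrelated, so the whole cost of dependence comes from
$\bar u$. Accordingly, well-specified regression pays for slow mixing only through a burn-in
period \cite{ZT}. Under misspecification, Nagaraj et al.~\cite{NWBJN} showed that the minimax
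risk of supervised least squares regression is multiplied by the mixing time. Ziemann et
al.~\cite{ZTPM1,ZTPM2} refined the leading term to a long-run variance, which can be equally
large. Thus dependence inflates exactly the part of the score on which density-ratio weights
act.

This paper determines how much of that part can be removed when nothing is assumed about
$p(y|x)$. Let the covariates follow a reversible Markov chain with stationary distribution
$\pi$, and put
\begin{align}
 \mu_\ell=\max_{A}\ \pi(A)\,\Pr(x_1,\ldots,x_\ell\notin A). \label{eq:mu}
\end{align}
Suppose that $\mu_\ell\le\eps$ and $\ell\ge\log(1/\eps)$. For
$n\ge C\delta^{-2}\ell\log(1/\eps)$ we construct weights, depending only on the covariates,
such that
\begin{align*}
 E\Big[\Big(\sum_{t=1}^n w_t\,u(x_t,y_t)-E[u]\Big)^2\Big]
 \le\frac{1+\delta}{n}E[V[u|x]]+\frac{C\eps}{\delta}E[\bar u^2]
\end{align*}
for every $p(y|x)$ and every square-integrable $u$. The second term cannot be made smaller
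than $\mu_n$ by any estimator, and the factor $\log(1/\eps)$ cannot be reduced in general.
Up to this factor, the only obstruction is that the trajectory may miss a set altogether.

The improvement can be a change of rate. For the random walk on a three-dimensional torus with
relaxation time $\tau$, the cost of arbitrary misspecification drops from $\tau/n$ to
$(\tau/n)^3$, up to logarithms. To our knowledge, no characterization of this kind was known.

Section~\ref{sec:setup} gives the setup, and Section~\ref{sec:weighted} discusses earlier
weighting methods. Section~\ref{sec:model} builds a density-ratio model from \eqref{eq:mu},
and Section~\ref{sec:ssl} fits it along the trajectory. The upper and lower bounds are proved
in Section~\ref{sec:max}. Examples and concluding remarks follow.

\section{Problem Setup}
\label{sec:setup}

Let $P$ be an irreducible transition matrix on a finite set $\X$, reversible with respect to
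$\pi$. The labeled data are $(x_t,y_t)$, $t=1,\ldots,n$, where $(x_t)$ is the stationary chain.
Given the covariates, the labels are independent, with $y_t\sim p(y|x_t)$. As in \cite{SCY},
the unlabeled data are unlimited. Here they form a long run of the chain, so $P$ and $\pi$ are
treated as known. Our bounds do not involve $|\X|$, which may be far larger than $n$.

For a function $u(x,y)$, write $\bar u(x)=E[u|x]$, and let $V[u|x]$ be the conditional
variance. For a model $p(y|x;\alpha)$ with score $u(x,y;\alpha)$, the target $\alpha^*$ solves
$E[u(x,y;\alpha^*)]=0$ under $\pi(x)p(y|x)$. The function $\bar u$ vanishes at $\alpha^*$ if
the model is correct. We make no such assumption.

We write $\pi(f)$, $\ip fg$, $\|f\|$ and $\|f\|_1$ for the mean, the inner product, and the
$L^2$ and $L^1$ norms under $\pi$. Let $L=I-P$, let $\lambda$ be its smallest nonzero
eigenvalue, and let $\tau=1/\lambda$. For an integer $\ell\ge1$, define
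\begin{align*}
 \En(f)&=\ip f{Lf}=\tfrac12\sum_{x,x'}\pi(x)P(x,x')(f(x)-f(x'))^2,\\
 \En_\ell(f)&=\|f\|^2+\ell\,\En(f)=\ip f{G^{-1}f},\qquad G=(I+\ell L)^{-1}.
\end{align*}
For vector-valued $f$, quadratic forms are summed over the coordinates.

Operators such as $K$ below are described by kernels with respect to $\pi$, that is,
$Kf(x)=\sum_{x'}K(x,x')f(x')\pi(x')$. The operator $f\otimes f$ has kernel $f(x)f(x')$.
The symbol $\preceq$ denotes the positive semidefinite order, and $\circ$ the entrywise product
of kernels. By the Schur product theorem, $\circ$ is monotone in each factor on positive
semidefinite operators. Note that $I\circ K$ is multiplication by $K(x,x)$. The letters $c,C$
denote positive universal constants which may change from line to line.

\section{Weighted Estimator under Dependent Covariates}
\label{sec:weighted}

The weighted estimator is a solution of
\begin{align}
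 \sum_{t=1}^n w_t\,u(x_t,y_t;\alpha)=0, \label{eq:Z}
\end{align}
where the real weights $w_t$ are functions of $x_1,\ldots,x_n$. Its accuracy is governed by the
weighted sum at $\alpha^*$.

Consider first equal weights. A stationary stretch of $m$ steps has the empirical density
$\nu(x)=\#\{t:x_t=x\}/(m\pi(x))$, and $\ip\nu f$ is the time average of $f$. For a unit
eigenfunction of $L$ with eigenvalue $\lambda_j>0$, this average has variance
\[
 m^{-2}\sum_{s,t\le m}(1-\lambda_j)^{|s-t|}\le 4/(m\lambda_j).
\]
For the slowest eigenfunction and $m\ge\tau\ge1$, the variance is of exact order $\tau/m$.
Averages of orthogonal eigenfunctions are uncorrelated. Hence
\begin{align}
 \Cov[\nu]:=E[(\nu-1)\otimes(\nu-1)]\preceq\frac{8\ell}{m}\,G
 \qquad\text{if }\ \ell\lambda\ge1. \label{eq:cov}
\end{align}

The weights of \cite{SCY} are proportional to $1/\nu(x_t)$. They remove $\bar u$ once every
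state has been visited, which may take arbitrarily long. The weights of \cite{KK} match
finitely many moments of the labeled and unlabeled covariates. Later methods balance a
prescribed function class, such as a Donsker class \cite{HW} or a ball of a kernel space
\cite{Hay,NSU}. For Markov samples, Aza\"is, Delyon and Portier \cite{ADP} obtained fast rates
for smooth integrands by estimating the design density, and Hodgkinson, Salomone and Roosta
\cite{HSR} studied kernel-based corrections. The accelerated rates in these works come from
regularity of the integrand.

Our integrand $\bar u$ is arbitrary. We keep the moment matching of \cite{KK}, but the moments
are dictated by the chain. The difficulty is to pass from \eqref{eq:mu}, which concerns one set
at a time, to a family of moments that a single trajectory can match simultaneously. Hitting
times of large sets are known to characterize the mixing time \cite{Oli,PS}. In
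\eqref{eq:mu}, sets of all sizes take part.

\section{Density-Ratio Model}
\label{sec:model}

Throughout Sections~\ref{sec:model} and~\ref{sec:ssl}, we assume $\ell\ge\log(1/\eps)$ and
$0<\eps\le\eps_0$, where $\eps_0$ is a sufficiently small universal constant.

\subsection{Removing traps}

Define the capacity $\capa(A)=\min\{\En_\ell(f):f\ge1\text{ on }A\}$. Let $H_A\ge0$ be the
hitting time of $A$, and let $q=\ell/(\ell+1)$. The minimizer is $h(x)=E_x[q^{H_A}]$, since
$h=1$ on $A$ and $G^{-1}h=0$ off $A$. Thus $\capa(A)=\ip1{G^{-1}h}=\pi(h)$. As $q^\ell\ge1/e$,
the set $A$ is visited by $x_1,\ldots,x_\ell$ with probability at most $e\capa(A)$. Therefore
\begin{align}
 \capa(A)\le\frac1{2e}\quad\Longrightarrow\quad\pi(A)\le2\mu_\ell. \label{eq:caphit}
\end{align}
We call a chain \emph{regular} if $\mu_\ell\le4\eps$ and
\begin{align}
 \capa(A)\ge\frac1{22}\min\Big\{1,\frac{\pi(A)}{\eps}\Big\}\quad\text{for all }A.
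 \label{eq:reg}
\end{align}

For $T\subsetneq\X$, the \emph{watched chain} is obtained by deleting all visits to $T$. It is
reversible with respect to $\tilde\pi=\pi(\cdot|T^c)$. Its Dirichlet form satisfies
$\pi(T^c)\tilde\En(v)=\En(v)$ when $v$ is extended harmonically to $T$; see \cite{AF}.

\begin{lemma}\label{lem:trap}
If $\mu_\ell\le\eps$, there is a set $T$ with $\pi(T)\le2\eps$ whose watched chain is regular.
\end{lemma}

\begin{proof}
Put $\beta(A)=(4e)^{-1}\min\{1,\pi(A)/(2\eps)\}$. Let $T$ be maximal under inclusion among the
sets with $\capa(T)\le\beta(T)$; the empty set is one of them. By \eqref{eq:caphit},
$\pi(T)\le2\eps$.

Let $A\subset T^c$ be nonempty. Let $v$ be the harmonic extension of its capacity minimizer in
the watched chain, and let $h$ be the minimizer for $T$ in the original chain. Since
$0\le v\le1$ and $h=1$ on $T$, the test function $\max(h,v)$ gives
\[
 \capa(T\cup A)\le\En_\ell(h)+\|v1_{T^c}\|^2+\ell\En(v)
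 =\capa(T)+\pi(T^c)\,\widetilde{\capa}(A).
\]
Suppose that $\pi(T^c)\widetilde{\capa}(A)\le\beta(A)$. Then $\capa(T\cup A)\le1/(2e)$, so
$\pi(T\cup A)\le2\eps$ by \eqref{eq:caphit}. Hence
$\capa(T\cup A)\le\beta(T)+\beta(A)=\beta(T\cup A)$, which contradicts maximality. Since
$8e<22$, the watched chain satisfies \eqref{eq:reg}.

Finally, if $x_1\notin T$ and the watched chain misses $A$ for $\ell$ steps, so does the
original chain. Thus $\tilde\mu_\ell\le\mu_\ell/\pi(T^c)^2\le4\eps$.
\end{proof}

The next lemma turns \eqref{eq:reg} into inequalities for functions, by the slicing method of
Maz'ya \cite{Maz}.

\begin{lemma}\label{lem:func}
A regular chain has the following properties.
\begin{enumerate}
\item[(a)] $\pi\{f>5\,\En_\ell(f)^{1/2}\}\le\eps$ for every $f$.
\item[(b)] $\|f\|^2\le C\eps\,\En_\ell(f)+\|f\|_1^2/(8\eps)$ for every $f\ge0$.
\item[(c)] $\lambda\ge\log(1/\eps)/(8\ell)$. In particular, \eqref{eq:cov} applies.
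\end{enumerate}
\end{lemma}

\begin{proof}
The set in (a) has capacity at most $1/25$, so (a) follows from \eqref{eq:reg}.

Let $g\ge0$ have support of mass at most $16\eps$. For $j\in\mathbb Z$, put $A_j=\{g\ge2^j\}$
and $g_j=\min\{(g-2^{j-1})_+,2^{j-1}\}$. Then $4^{j-1}\capa(A_j)\le\En_\ell(g_j)$ and
$\sum_j\En_\ell(g_j)\le\En_\ell(g)$. By \eqref{eq:reg},
$\|g\|^2\le\sum_j4^{j+1}\pi(A_j)\le C\eps\En_\ell(g)$. For $f\ge0$ and $s\ge0$ we have
$f^2\le(f-s)_+^2+2sf$, and so
\begin{align}
 \|f\|^2\le C\eps\,\En_\ell(f)+2s\|f\|_1\qquad\text{whenever }\pi\{f>s\}\le16\eps.
 \label{eq:nash}
\end{align}
Taking $s=\|f\|_1/(16\eps)$ proves (b).

Suppose that (c) fails, so that $\lambda<1/8$. Take an eigenfunction $\psi$ for $\lambda$,
normalized so that $D=\{\psi>0\}$ has mass at most $1/2$ and $f=\psi_+$ has norm one. On $D$ we
have $Pf\ge(1-\lambda)f$, whence $\En_\ell(f)\le1+\ell\lambda\le\log(1/\eps)$. Then (a) and
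\eqref{eq:nash} with $s=5\En_\ell(f)^{1/2}$ give $\|f\|_1^2\ge c/\log(1/\eps)$.

Let $P_D$ be the restriction of $P$ to $D$, and let $g=P_D^{\ell-1}1_D$. Then $0\le g\le1$, and
$\pi(g)$ is the probability of missing $D^c$, which is at most $8\eps$. By reversibility,
\[
 \eps^{1/4}\|f\|_1\le(1-\lambda)^{\ell-1}\|f\|_1\le\ip{1_D}{P_D^{\ell-1}f}=\ip gf\le\sqrt{8\eps}.
\]
This contradicts the lower bound on $\|f\|_1$ when $\eps_0$ is small.
\end{proof}

\subsection{Choice of the moments}

We need a vector-valued form of Lemma~\ref{lem:func}(b). Rounding a Euclidean embedding to
small sets at a logarithmic cost is an idea from spectral partitioning \cite{RST,LOT}. The
following version treats all distance scales together.

\begin{lemma}\label{lem:quant}
For a regular chain and any $\Phi:\X\to\Rbb^k$, let $\varrho(x)$ be the least $r\ge0$ such that
$\pi\{x':|\Phi(x')-\Phi(x)|\le r\}>\eps$. Then
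$\|\varrho\|^2\le C\eps\log(1/\eps)\,\ell\,\En(\Phi)$.
\end{lemma}

\begin{proof}
Write $\Delta=|\Phi(x)-\Phi(x')|$, and note that $|\varrho(x)-\varrho(x')|\le\Delta$. For
$j\in\mathbb Z$, let $\chi_j(x)$ be the distance from $\varrho(x)$ to the complement of the
interval $(2^{j-1},2^{j+2})$. Then $\chi_j\le2^{j+1}$ and $\sum_j\chi_j^2\ge\varrho^2/16$, and at
each $x$ at most three of the $\chi_j$ are nonzero.

Choose a positive Gaussian function $g_j$ on $\Rbb^k$ such that
\[
 \int g_j(\Phi(x)-z)\,g_j(\Phi(x')-z)\,dz=k_j(x,x'):=\exp\{-4^{1-j}\Delta^2\log(1/\eps)\},
\]
and put $f_{j,z}(x)=\chi_j(x)g_j(\Phi(x)-z)$. Then $\int\|f_{j,z}\|^2dz=\|\chi_j\|^2$.

If $\chi_j(x)\ne0$, the points $x'$ with $\Delta\le2^{j-1}$ have mass at most $\eps$, and
$k_j(x,x')\le\eps$ at all other points. Using $2\chi_j(x)\chi_j(x')\le\chi_j(x)^2+\chi_j(x')^2$,
we get
\[
 \int\|f_{j,z}\|_1^2\,dz=\sum_{x,x'}\pi(x)\pi(x')\chi_j(x)\chi_j(x')k_j(x,x')
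 \le2\eps\|\chi_j\|^2.
\]
Moreover,
\begin{align*}
 \int(f_{j,z}(x)-f_{j,z}(x'))^2dz
 &=(\chi_j(x)-\chi_j(x'))^2+2\chi_j(x)\chi_j(x')(1-k_j(x,x'))\\
 &\le(1+32\log(1/\eps))\Delta^2,
\end{align*}
and for each pair $x,x'$ the left side is nonzero for at most six values of $j$. Apply
Lemma~\ref{lem:func}(b) to $f_{j,z}$, integrate over $z$ and sum over $j$. This gives
\[
 \sum_j\|\chi_j\|^2\le\Big(C\eps+\frac14\Big)\sum_j\|\chi_j\|^2
 +C\eps\log(1/\eps)\,\ell\En(\Phi).
\]
The sums are finite, so the first term on the right can be absorbed.
\end{proof}

We now show that $G$ is comparable to a bounded kernel, apart from a small multiple of the
identity. The range of this kernel will be the density-ratio model.

\begin{lemma}\label{lem:K}
Put $\kappa=50$ and $\zeta=C_1\eps\log(1/\eps)$, with a suitable universal $C_1\ge1$. For a
regular chain there is an operator $K$, with orthogonal projection $\Pi$ onto its range, such
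that
\begin{align}
 \zeta\Pi\preceq K\preceq G\preceq4K+10\zeta I,\qquad
 \max_xK(x,x)\le\kappa,\qquad K\circ K\preceq4\kappa G. \label{eq:K}
\end{align}
In particular, both $\max_x\Pi(x,x)$ and the rank of $\Pi$ are at most $\kappa/\zeta$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We find $K_0\succeq0$ with diagonal at most $\kappa$ and $G\preceq K_0+\zeta I$.
By the minimax theorem, it suffices to find, for each $Q\succeq0$ of trace one, some
$K_0\succeq0$ with diagonal at most $\kappa$ and $\tr(GQ)\le\tr(K_0Q)+\zeta$.

Write $Q=\sum_{i\le k}\varphi_i\otimes\varphi_i$, so that $\varphi:\X\to\Rbb^k$ has norm one.
Let $\Phi=G\varphi$, and let $S$ be the matrix with entries $\ip{\varphi_i}{G\varphi_j}$. Then
\[
 \gamma:=\tr(GQ)=\tr S=\En_\ell(\Phi),\qquad\En_\ell(v^T\Phi)=|S^{1/2}v|^2\quad(v\in\Rbb^k).
\]
Fix $x$ and $v$. The set of $x'$ with $|\Phi(x')-\Phi(x)|\le\varrho(x)$ has mass greater than
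$\eps$. By Lemma~\ref{lem:func}(a), it contains a point with $v^T\Phi(x')\le5|S^{1/2}v|$. Hence
\[
 v^T\Phi(x)\le5|S^{1/2}v|+\varrho(x)|v|\qquad\text{for all }v.
\]
The right side is the support function of the sum of an ellipsoid and a ball. Thus there is a
vector $\Psi(x)$ with $|\Psi(x)|\le5$ and $|\Phi(x)-S^{1/2}\Psi(x)|\le\varrho(x)$.

Set $K_0(x,x')=2\Psi(x)^T\Psi(x')$. In terms of the Frobenius norm,
$\tr(K_0Q)=2\|\pi(\Psi\varphi^T)\|_F^2$. By Lemma~\ref{lem:quant},
\[
 \gamma=\pi(\varphi^T\Phi)\le\|S^{1/2}\|_F\,\|\pi(\Psi\varphi^T)\|_F+\|\varrho\|
 \le\sqrt\gamma\Big(\sqrt{\tr(K_0Q)/2}+\sqrt{\zeta/2}\Big).
\]
So $\gamma\le\tr(K_0Q)+\zeta$, as required.

\emph{Step 2.} We modify $K_0$ so that it lies below $G$. Define the parallel sum $K_1$ by
\[
 \ip f{K_1f}=\min_{f=f_1+f_2}\big\{\ip{f_1}{(G+\zeta I)f_1}+\ip{f_2}{K_0f_2}\big\}.
\]
Then $K_1\preceq K_0$ and $K_1\preceq G+\zeta I$. For any decomposition of $f$,
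\[
 \ip f{Gf}\le2\ip{f_1}{Gf_1}+2\ip{f_2}{K_0f_2}+4\zeta\|f_1\|^2+4\zeta\|f\|^2,
\]
and hence $G\preceq4K_1+4\zeta I$.

The operator $R=G(G+\zeta I)^{-1}=((1+\zeta)I+\zeta\ell L)^{-1}$ is given by a substochastic
matrix. So $K_2=RK_1R$ still has diagonal at most $\kappa$. Also
$K_2\preceq R(G+\zeta I)R\preceq G$. Since $G-RGR\preceq2G(I-R)\preceq2\zeta I$, we have
$G\preceq4K_2+6\zeta I$. Obtain $K$ from $K_2$ by replacing the eigenvalues below $\zeta$ with
zero. This gives all of \eqref{eq:K} except the last inequality.

\emph{Step 3.} Write $K(x,x')=\psi(x)^T\psi(x')$, so that $|\psi|^2\le\kappa$. The relation
$K\preceq G$ is equivalent to $\En_\ell(v^T\psi)\le|v|^2$ for all $v$. Likewise,
$K\circ K\preceq4\kappa G$ is equivalent to $\En_\ell(F)\le4\kappa\|M\|_F^2$ for all matrices
$M$, where $F=\psi^TM\psi$. Now $|F|\le\sqrt\kappa|M\psi|$, and
\[
 |F(x)-F(x')|\le\sqrt\kappa\,|M(\psi(x)-\psi(x'))|+\sqrt\kappa\,|M^T(\psi(x)-\psi(x'))|.
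\]
Therefore
$\En_\ell(F)\le2\kappa\{\En_\ell(M\psi)+\En_\ell(M^T\psi)\}\le4\kappa\|M\|_F^2$.
\end{proof}

\section{Semi-Supervised Learning with Iterated Moment Matching}
\label{sec:ssl}

In this section the chain is regular. We solve the moment equations
$\sum_tw_t\phi(x_t)=\pi(\phi)$ approximately, for $\phi$ in the range of $\Pi$.

Take a long block of length $m$, followed by $B$ short blocks of length $\ell$. Let
$\nu_0,\nu_1,\ldots,\nu_B$ be their empirical densities. For a step size $\eta$, define
\begin{align}
 r_0=1-\nu_0,\qquad a_b=\Pi r_b,\qquad r_b=r_{b-1}-\eta\,\nu_b\,a_{b-1}, \label{eq:rec}
\end{align}
where the product is pointwise. Put $w_t=1/m$ in the long block, and
$w_t=\eta\,a_{b-1}(x_t)/\ell$ in the $b$th short block. Then, for every $f$,
\[
 \pi(f)-\sum_tw_tf(x_t)=\ip{r_B}f.
\]
The recursion is the adjoint of stochastic gradient descent for least squares. Each block
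corrects the imbalance left by the earlier ones and adds a sampling error of its own. The
inequality $K\circ K\preceq4\kappa G$ ensures that later blocks can correct most of this new
error.

Put $C_2=3280\kappa$. For $\eps\le\delta\le1$, we assume
\begin{align}
 C_0\le\frac{\delta^2n}{\ell\log(1/\eps)}\le2C_0, \label{eq:n}
\end{align}
where the universal constant $C_0$ is fixed below, before $\eps_0$. We set
\[
 m=\lceil(1-\delta/4)n\rceil,\qquad\eta=\frac{\delta}{1+2C_2},\qquad
 B=\lceil\eta^{-1}\log(1/\eps)\rceil.
\]

\subsection{Independent blocks}

\begin{lemma}\label{lem:ind}
Run \eqref{eq:rec} with independent stationary short blocks, from any $r_0$ independent of
them. Suppose that $E[a_0\otimes a_0]\preceq\theta K$ and
$E[(r_0-a_0)\otimes(r_0-a_0)]\preceq\theta\zeta I$. Then, for all $b$,
\[
 E[a_b\otimes a_b]\preceq(1-\eta)^b\theta K,\qquad
 E[r_b\otimes r_b]\preceq2\theta\{(1-\eta)^b+2\zeta\}I.
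\]
\end{lemma}

\begin{proof}
Let $\Sigma_b=E[r_b\otimes r_b]$, $A_b=\Pi\Sigma_b\Pi$ and $N=K+\zeta I$. Independence gives
\[
 \Sigma_{b+1}=(I-\eta\Pi)\Sigma_b(I-\eta\Pi)+\eta^2\Cov[\nu_{b+1}]\circ A_b.
\]
Suppose that $A_b\preceq\theta_bK$, where $\theta_b=(1-\eta)^b\theta$. By \eqref{eq:cov} and
\eqref{eq:K}, $\Cov[\nu_{b+1}]\preceq8G\preceq80N$, and so
\[
 \Cov[\nu_{b+1}]\circ A_b\preceq80\theta_b(4\kappa G+\kappa\zeta I)\preceq C_2\theta_bN.
\]
Since $\Pi N\Pi\preceq2K$, we obtain
$A_{b+1}\preceq\{(1-\eta)^2+2C_2\eta^2\}\theta_bK\preceq\theta_{b+1}K$. This proves the first
bound.

On the orthogonal complement of the range of $\Pi$, the operator $N$ equals $\zeta I$. Hence
the compression of $\Sigma_b$ to that complement is at most
$\theta\zeta+C_2\eta^2\zeta\sum_j\theta_j\le2\theta\zeta$. The second bound follows because
$K\preceq I$, and $\Sigma_b$ is at most twice the sum of its two compressions.
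\end{proof}

For $r_0=1-\nu_0$, the hypotheses hold with $\theta=160\ell/m\le C/\log(1/\eps)$, again by
\eqref{eq:cov} and \eqref{eq:K}. So, if all blocks were independent, every $f$ and every
$s\ge0$ would satisfy
\begin{align}
 E[\ip{r_B}f^2]\le C\eps\|f\|^2,\qquad
 E\Big[\sum_tw_t^2s(x_t)\Big]\le\Big(\frac1m+\frac{\eta\theta\kappa}{\ell}\Big)\pi(s)
 \le\frac{1+2\delta/3}{n}\,\pi(s). \label{eq:ind}
\end{align}

\subsection{Blocks from one trajectory}

Between consecutive blocks we skip an independent $\mathrm{Binomial}(480\ell,1/2)$ number of
observations, which receive weight zero. We fix $C_0$ so large that the construction uses at
most $(1-\delta/8)n$ observations. The transition across a gap is $P((I+P)/2)^{480\ell}$. By
Lemma~\ref{lem:func}(c), its norm on centered functions is at most $\rho=\eps^{30}$. This need
not make the blocks close to independent in total variation, so we compare second moments
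directly.

\begin{lemma}\label{lem:dep}
For a regular chain, under \eqref{eq:n}, there are weights which use only the first
$\lfloor(1-\delta/8)n\rfloor$ covariates and satisfy, for all $f$ and all $s\ge0$,
\[
 E\Big[\Big(\sum_tw_tf(x_t)-\pi(f)\Big)^2\Big]\le C\eps\|f\|^2,\qquad
 E\Big[\sum_tw_t^2s(x_t)\Big]\le\frac{1+\delta}n\,\pi(s).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to bounded functions.} We use the weights of \eqref{eq:rec} multiplied
by $\chi(x_t)$, for a fixed function $\chi:\X\to[0,1]$. Averaging them over the gap lengths at
the end can only decrease both left sides.

Divide each left side by the desired constant, $C\eps$ or $(1+\delta)/n$, and extend the first
linearly from $f\otimes f$ to $Q\succeq0$. Their sum is convex in $\chi$, and linear on the
compact convex set $\{Q\succeq0,\ s\ge0,\ \tr Q+\pi(s)=1\}$. By the minimax theorem, it suffices
to prove both bounds for one given $\varphi:\X\to\Rbb^k$ with $\|\varphi\|=1$, in place of $f$,
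and one given $s$ with $\pi(s)=1$. The function $\chi$ may depend on both.

Let $\chi$ be the indicator of $\{|\varphi|^2\le1/\eps,\ s\le1/\eps\}$. Its complement has mass
at most $2\eps$, so $|\pi(\varphi)-\pi(\chi\varphi)|^2\le2\eps$. Replacing $\varphi,s$ by
$\chi\varphi,\chi s$, we are left with the weights of \eqref{eq:rec} and with functions
satisfying $\|\varphi\|\le1$, $\pi(s)\le1$ and $|\varphi|^2,s\le1/\eps$.

\emph{Step 2: a linear system.} Put $e_b=\pi(r_b\varphi)\in\Rbb^k$. A short block acts by
$(a,e)\mapsto(Ua,\,e+Wa)$, where
\[
 Ua=a-\eta\Pi(\nu_ba),\qquad Wa=-\eta\,\pi(\nu_ba\varphi),
\]
and $a$ lies in the range of $\Pi$. Any composition of such maps has the same form. A map of
this form acts linearly on the triple $Z=(a\otimes a,\ a\otimes e,\ |e|^2)$. With the
Hilbert--Schmidt norm on triples, this action has norm at most $C(1+\|U\|_F^2+\|W\|_F^2)$.
Write $Z_b=\T_bZ_{b-1}$, where $\T_b$ depends only on block $b$, and let $\T=E[\T_b]$.

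We claim that, with $\Gamma=C\eps^{-3}$,
\begin{align}
 \|Z_0\|\le\Gamma,\qquad\|\T_b\|\le\Gamma,\qquad\|\T^j\|\le\Gamma\quad(j\ge0). \label{eq:Gamma}
\end{align}
The first two bounds hold because the diagonal and the rank of $\Pi$ are at most $\kappa/\eps$,
and $|\varphi|^2\le1/\eps$. For the third, $\T^j$ is the mean action of $j$ independent blocks.
Let $U,W$ describe their composition, and let $\psi$ be a unit vector in the range of $\Pi$.
Lemma~\ref{lem:ind} applies to $r_0=\psi$ with $\theta=1/\zeta$. Since $U\psi=a_j$ and
$W\psi=\pi((r_j-\psi)\varphi)$, it gives $E[\|U\psi\|^2+|W\psi|^2]\le C/\zeta$. Summing over an
orthonormal basis proves \eqref{eq:Gamma}.

\emph{Step 3: comparison.} Let $M_b=E[Z_b]$. Let $F_b(x)$ be the conditional mean of $Z_{b-1}$
given that block $b$ starts at $x$, and let $d_b=\|F_b-M_{b-1}\|_{L^2(\pi)}$. By the Markov
property, the conditional mean of $Z_b$ given block $b$ is $\T_b$ applied to $F_b$ at the
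starting state. By reversibility, $F_{b+1}$ is obtained by applying the gap transition to the
conditional mean of $Z_b$ given the last state of block $b$. Consequently,
\[
 d_1\le\rho\Gamma,\qquad d_{b+1}\le\rho\Gamma(\|M_{b-1}\|+d_b),\qquad
 \|M_b-\T M_{b-1}\|\le\Gamma d_b.
\]
The last bound implies $\|M_b-\T^bM_0\|\le\Gamma^2\sum_{j\le b}d_j$. Since $B\le C\eps^{-2}$,
induction on $b\le B$ yields
\begin{align}
 \|M_b\|\le2\Gamma^2,\qquad d_b\le3\rho\Gamma^3,\qquad
 \|M_b-\T^bM_0\|\le3B\rho\Gamma^5\le C\eps^{13}. \label{eq:comp}
\end{align}
Here $\T^bM_0$ is the mean of $Z_b$ for independent blocks. The last coordinate of $M_B$ is
$E[|e_B|^2]$, so \eqref{eq:ind} and \eqref{eq:comp} give the first assertion.

Block $b\ge1$ contributes $(\eta^2/\ell)\,\pi(\nu_bs\,a_{b-1}^2)$ to $\sum_tw_t^2s(x_t)$. Apart
from the factor $\eta^2/\ell$, this is a linear functional of $Z_{b-1}$, determined by block
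$b$, of norm at most $\Gamma$. By \eqref{eq:comp}, the expected total differs from its value
for independent blocks by at most $CB\Gamma\eps^{13}/\ell\le C\eps^8/\ell$. On the other hand,
\eqref{eq:n} and $\delta\ge\eps$ give $\delta/n\ge c\eps^4/\ell$. The difference is therefore
at most $\delta/(3n)$, and \eqref{eq:ind} gives the second assertion.
\end{proof}

\section{Maximum Improvement by Unlabeled Data}
\label{sec:max}

We return to an arbitrary reversible chain.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\eps\in(0,1/2]$ and
$\delta\in(0,1]$, and let $\ell\ge\log(1/\eps)$ be an integer with $\mu_\ell\le\eps$. If
\[
 n\ge C\delta^{-2}\,\ell\log(1/\eps),
\]
there are weights $w_t=w_t(x_1,\ldots,x_n)$ with $E[\sum_tw_t^2]\le(1+\delta)/n$ such that, for
every $p(y|x)$ and every square-integrable $u$,
\begin{align}
 E\Big[\Big(\sum_{t=1}^nw_t\,u(x_t,y_t)-E[u]\Big)^2\Big]
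 \le\frac{1+\delta}{n}\,E[V[u|x]]+\frac{C\eps}{\delta}\,E[\bar u^2]. \label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
If $\eps>\eps_0$ or $\delta<\eps$, zero weights satisfy \eqref{eq:main} for large $C$.
Otherwise, increase $\ell$ until \eqref{eq:n} holds; this does not increase $\mu_\ell$. Take $T$
from Lemma~\ref{lem:trap}. Let $\Omega$ be the event that $x_1\notin T$ and that at most
$\delta n/8$ of the covariates lie in $T$. By Markov's inequality,
$\Pr(\Omega^c)\le18\eps/\delta$.

On $\Omega$, enough of the watched chain is observed to form the weights of
Lemma~\ref{lem:dep}. Use those weights multiplied by $\pi(T^c)$, and set all other weights to
zero. On $\Omega^c$, set every weight to zero.

Given $x_1\notin T$, the watched chain is stationary. So any nonnegative functional $Y$ of it
satisfies $E[Y1_\Omega]\le\pi(T^c)\tilde E[Y]$, where $\tilde E$ is its stationary expectation.
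Also $\pi(f1_T)^2\le2\eps\|f\|^2$. Lemma~\ref{lem:dep} now gives
\begin{align*}
 E\Big[\Big(\sum_tw_tf(x_t)-\pi(f)\Big)^2\Big]&\le\{C\eps+4\eps+\Pr(\Omega^c)\}\|f\|^2,\\
 E\Big[\sum_tw_t^2s(x_t)\Big]&\le\frac{1+\delta}n\,\pi(s).
\end{align*}
By conditional independence of the labels, the left side of \eqref{eq:main} is the sum of these
two left sides with $f=\bar u$ and $s=V[u|x]$. Taking $s=1$ bounds $E[\sum_tw_t^2]$.
\end{proof}

One set of weights serves all functions $u$, so the result passes to the estimating
equation~\eqref{eq:Z}.

\begin{corollary}
Consider a sequence of problems satisfying the conditions of Theorem~\ref{thm:main}, with
$\alpha\in\Rbb^d$ for fixed $d$ and $\omega^2:=1/n+\eps/\delta\to0$. The chain may change with
$n$. Suppose that $u$ is continuously differentiable in $\alpha$, with
\[
 \|\nabla u(x,y;\alpha)-\nabla u(x,y;\alpha^*)\|\le M(x,y)\,|\alpha-\alpha^*|.
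\]
Suppose also that $J=E[\nabla u(x,y;\alpha^*)]$ has a bounded inverse, and that $M$, and $u$ and
$\nabla u$ at $\alpha^*$, have bounded second moments. Then, with probability tending to one,
\eqref{eq:Z} has a solution $\hat\alpha=\alpha^*-J^{-1}\xi+O_p(\omega^2)$, where
\[
 E[\xi\xi^T]\preceq\frac{1+\delta}n\,E[V[u|x]]+\frac{C\eps}\delta\,E[\bar u\bar u^T].
\]
\end{corollary}

\begin{proof}
Let $\xi=\sum_tw_tu(x_t,y_t;\alpha^*)$. Applying \eqref{eq:main} to $v^Tu$ gives the matrix
bound, and $\xi=O_p(\omega)$. Applying it to the entries of $\nabla u$ gives
$\sum_tw_t\nabla u(x_t,y_t;\alpha^*)=J+O_p(\omega)$. By the Cauchy--Schwarz inequality,
$\sum_t|w_t|M(x_t,y_t)=O_p(1)$. So the map
$\alpha\mapsto\alpha-J^{-1}\sum_tw_tu(x_t,y_t;\alpha)$ has Lipschitz constant $O_p(\omega)$ on
the ball of radius $2|J^{-1}\xi|$ about $\alpha^*$, and it moves the center by $-J^{-1}\xi$.
The contraction principle gives the solution and its expansion.
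\end{proof}

Next we compare the weights with all other methods, including those that impute labels. Let
$y=f(x)+\sigma z$, where $z\sim N(0,1)$ and $\sigma\ge0$. Fit the constant model, so that
$\alpha^*=\pi(f)$, and define
\[
 \mathcal R_n(\sigma)=\inf_{\hat\alpha}\ \sup_{\|f\|\le1}E[(\hat\alpha-\pi(f))^2].
\]
The infimum is over all functions of the labeled data, and they may depend on $P$ and $\sigma$.

\begin{theorem}\label{thm:minimax}
For every chain and every $n$,
\[
 \mathcal R_n(\sigma)\ge\max\Big\{\frac{\sigma^2}{n+10\sigma^2},\ \mu_n\Big\}.
\]
Under the conditions of Theorem~\ref{thm:main},
$\mathcal R_n(\sigma)\le(1+\delta)\sigma^2/n+C\eps/\delta$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:main} with $u=y$. The first lower bound is the van Trees
inequality \cite{GL} for constant $f\in[-1,1]$, with the squared-cosine prior, whose information
is less than $10$.

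For the second, take $f=\pm1_A/\sqrt{\pi(A)}$, with targets $\pm\sqrt{\pi(A)}$. On the event
that $A$ is missed, the data have the same law for both signs. The average of the two risks is
therefore at least $\pi(A)\Pr(x_1,\ldots,x_n\notin A)$.
\end{proof}

\begin{remark}
Fix $\sigma>0$ and let the chain change with $n$. If $\mu_{\ell_n}=o(1/n)$ for some
$\ell_n=o(n/\log n)$, then $n\mathcal R_n(\sigma)\to\sigma^2$. To see this, take
$\eps=\max\{\mu_{\ell_n},n^{-2}\}$ and $\ell=\max\{\ell_n,\lceil2\log n\rceil\}$, and let
$\delta\to0$ slowly. The efficiency bound for independent covariates is then attained, even if
$\tau\to\infty$. Conversely, the rate $1/n$ is impossible unless $\mu_n=O(1/n)$.
\end{remark}

The sample sizes in the two bounds of Theorem~\ref{thm:minimax} differ by the factor
$\log(1/\eps)$. The noisy hypercube, a standard extremal example in spectral partitioning,
shows that this factor belongs to the problem.

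\begin{theorem}\label{thm:log}
For every sufficiently large integer $\tau$, put $\ell=\tau^2$ and $\eps=C/(\tau\log\tau)$. For
each $n\ge\ell$, there is a reversible chain with
\[
 \mu_\ell\le\eps\qquad\text{and}\qquad
 \mathcal R_n(0)\ge c\,\eps\,\frac{\ell\log(1/\eps)}{n}.
\]
\end{theorem}

\begin{proof}
On $\{-1,1\}^D$, resample each coordinate independently with probability $1/\tau$ at every
step. Put $q=1-1/\tau$. The nontrivial eigenvalues of $P$ lie in $[0,q]$. Let $v=\pi(A)$.

If $f$ vanishes on $A$, then $\pi(f)^2\le(1-v)\|f\|^2$, and so
$0\le\ip f{Pf}\le(1-v/\tau)\|f\|^2$. For $v\ge\tau^{-1/2}$, the probability of missing $A$ is
thus at most $(1-v/\tau)^{\ell-1}\le e^{-\sqrt\tau/2}$.

For $0<v<\tau^{-1/2}$, let $c_t$ be the autocovariance of $1_A$ at lag $t$. The small-set
expansion theorem \cite[Chapter~9]{OD} states that $\ip{1_A}{P^t1_A}\le v^{2/(1+q^t)}$. Hence
$c_t\le v^{1+t/(4\tau)}$ for $t\le\tau$. For $t\ge\tau$, the spectral decomposition gives
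$c_t\le q^{t-\tau}c_\tau$. By Chebyshev's inequality,
\[
 v\Pr(x_1,\ldots,x_\ell\notin A)\le\frac{2}{\ell v}\sum_{t\ge0}c_t
 \le\frac C\ell\Big(\frac{\tau}{\log\tau}+\tau^{7/8}\Big).
\]
Together, the two cases show that $\mu_\ell\le\eps$ for every $D$.

For the lower bound, let $f(x)=\pm\alpha_0+g^Tx/(2\sqrt D)$, with $g\sim N(0,I_D)$ and
$\alpha_0^2=\tau/(64n)$. As $D\to\infty$, $\|f\|\le1$ with probability tending to one. Given the
covariates, the labels are Gaussian with mean $\pm\alpha_0\mathbf 1$ and covariance
$\Sigma_{st}=x_s^Tx_t/(4D)$, which converges in probability to $q^{|s-t|}/4$. Therefore
\[
 \mathbf 1^T\Sigma^{-1}\mathbf 1\longrightarrow4\Big(1+(n-1)\frac{1-q}{1+q}\Big)\le\frac{8n}\tau.
\]
The Kullback--Leibler divergence between the two conditional laws is
$2\alpha_0^2\mathbf 1^T\Sigma^{-1}\mathbf 1$, whose limit is at most $1/4$. By Pinsker's
inequality, the two laws of the data are within $1/2$ in total variation for large $D$, even
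after conditioning the prior on $\|f\|\le1$. The two-point argument gives
$\mathcal R_n(0)\ge c\tau/n$. Finally, $\tau$ is of the order of $\eps\ell\log(1/\eps)$.
\end{proof}

\section{Examples}

In each of the following chains, equal weights have worst-case error of order
$(\sigma^2+\tau)/n$ for $n\ge\tau$. The value of unlabeled data is different in each.

\begin{example}[The factor $\tau$ disappears]
Let $x=(z,z')$. The regime $z\in\{1,\ldots,k\}$, $k\ge2$, is resampled uniformly with
probability $1/\tau$. The component $z'$ is drawn afresh at every step from an arbitrarily large
set. For $\pi(A)=v$, the average of $1_A$ over $m$ steps has variance at most
$C(v+k\tau v^2)/m$. So $A$ is hit within $C(1/v+k\tau)$ steps with probability at least $1/2$.
Each resampling of $z$ restores stationarity, and repetition gives
\[
 \mu_\ell\le C/\ell+Ce^{-c\ell/(k\tau)}.
\]
Once $n\ge Ck\tau\log^2n$, the risk is $O((\sigma^2+\log n)/n)$.
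\end{example}

\begin{example}[The exponent changes]
Take the lazy simple random walk on $(\mathbb Z/M\mathbb Z)^d$ with $d\ge3$, so that
$\tau\asymp M^2$. Constants here depend on $d$. We use the standard bounds
$P^t(x,x')\le C\{1+(\tau/t)^{d/2}\}\pi(x')$ for $t\ge1$, and $P^t(x,x')\ge\pi(x')/2$ for
$t\ge C\tau$.

For $\pi(A)=v$, the first bound gives $\sum_{t<m}P^t(x,A)\le C(\tau v^{2/d}+mv)$. By the second
moment method, $A$ is hit within $C\tau v^{2/d-1}$ steps with probability at least $c$. The
second bound allows repetition, so $A$ is missed for $\ell$ steps with probability at most
$C\exp(-c\ell v^{1-2/d}/\tau)$. Hence $\mu_\ell\le C(\tau/\ell)^{d/(d-2)}$.

Conversely, a piecewise linear cutoff shows that a cube of side $r$ has capacity at most
$C(r^d+\ell r^{d-2})/M^d$. By \eqref{eq:caphit}, the bound on $\mu_\ell$ is of exact order for
$\tau\le\ell\le cM^d$. For $C\tau\le n\le cM^d$, Theorem~\ref{thm:minimax} gives
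\[
 c\Big(\frac\tau n\Big)^{d/(d-2)}\le\mathcal R_n(0)
 \le C\Big(\frac{\tau\log(n/\tau)}n\Big)^{d/(d-2)}.
\]
The function $f$ is arbitrary, and most states are never visited.
\end{example}

\begin{example}[Nothing is gained]
Let the chain stay in place with probability $1-1/\tau$, and otherwise jump to a uniform state
in a set of size at least $2n$. A set of mass $v$ is missed with probability
$(1-v)(1-v/\tau)^{n-1}$. Thus $\mu_n\asymp\tau/n$ for $n\ge\tau$, and no estimator reduces the
order of the cost of misspecification.
\end{example}

\section{Conclusion}

When the covariates form a reversible Markov chain of known law, the cost of arbitrary
misspecification is governed by the chance of missing a set. Weights obtained by moment
matching attain this cost without seeing the labels. Their sample size is within a logarithmic
factor of the hitting bound, and for some chains every estimator needs that factor.

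Several questions remain. We assumed unlimited unlabeled data, and we have not determined how
much is enough. Our weights may be negative, and we give no method for computing them in time
independent of $|\X|$. Finally, reversibility is used throughout Section~\ref{sec:model}, and
we do not know whether the same characterization holds without it.

\end{document}
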